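# Inferring gene interactions when the conditioning set is unknown: a semidefinite distance for partial correlations of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether two genes appear dependent is often decided by which other genes are held fixed. Among $p$ genes there are $2^{p-2}$ possible conditioning sets, and the right one is rarely known. We use one semidefinite program to define a distance $d$ between genes, and between gene groups. Every partial correlation of two genes is at most $\operatorname{sech} d$ in absolute value. Our main theorem is a converse that does not involve $p$. If the covariance matrix has condition number at most $\kappa$, then some conditioning set gives a partial canonical correlation of at least $\exp(-CL\log L)$, where $L=\lceil\sqrt\kappa\,(d+\log 8\kappa)\rceil$. Such a set can be found in time polynomial in $p$ and $L$, with no sparsity or faithfulness assumption. Unless P = NP, no polynomial-time search improves the factor $\sqrt\kappa$ by more than logarithmic factors. For fixed $\kappa$ we derive two consequences. Groups that are nearly independent under every conditioning set lie in approximately separate modules. Dependence of fixed strength that involves $k$ unknown genes can be distinguished from such near independence in polynomial time, using $O(k^2\log p)$ independent Gaussian samples.

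## 1. Introduction

Gene networks are used to find functional modules, which are groups of genes that act together. Marginal correlation is an incomplete guide to them. Two genes that feed into a common product may be uncorrelated, and become strongly dependent once the product is held fixed. Partial correlation can detect this, provided the analyst knows what to condition on.

Existing methods settle the choice in advance. Gaussian graphical models condition on all remaining genes [Meinshausen and Bühlmann (2006)]. Low-order methods condition on one or two [de la Fuente et al. (2004), Wille and Bühlmann (2006)]. Wang et al. (2015) posed the problem of measuring dependence when the correct set is unknown. They averaged sparse canonical correlation weights over random subsets and partitions of the genes, and interpreted the result as an aggregate of partial correlations of many orders. Their theory covers special block structures, with the number of genes fixed and the sample size tending to infinity.

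Their proposal raises a basic question. Is there a tractable measure that accounts for *all* conditioning sets? Such a measure should be small only when no set reveals a dependence. When it is large, it should lead to a set that does.

We know of three kinds of earlier result. Geiger and Heckerman (1993) proved that two Gaussian variables are independent given every subset exactly when they lie in different independent blocks. Their theorem concerns exact zeros and gives no quantitative bound. Work on the sensitivity of a regression to its controls, following Leamer (1983), bounds all subsets at once through coefficients of determination [Knaeble and Dutter (2015), Tsao, Perry and Cinelli (2024)]. Bounds of this kind can be large when every partial correlation is zero. Finally, Knaeble et al. (2024) search the subsets by branch and bound, without a polynomial bound on the running time.

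In this paper we answer the question for covariance matrices of bounded condition number. We construct a distance that bounds all partial correlations from above, and show that it also bounds the largest one from below, uniformly in the number of genes. The proof is an algorithm. To our knowledge it is the first polynomial-time search over all conditioning sets whose guarantee is independent of the dimension. We also determine, up to logarithmic factors in the exponent, how any such guarantee must deteriorate with the condition number, assuming P ≠ NP.

Section 2 motivates and describes the method. Section 3 states the guarantees, the hardness theorem and the results for sampled data. Section 4 discusses limitations. Complete proofs follow in the supplementary information.

## 2. Methods

### 2.1. Method motivation

Let $\Sigma$ be the positive definite covariance matrix of the genes $G=\{1,\dots,p\}$. Fix disjoint nonempty groups $A,B\subset G$ and put $E=A\cup B$. For $S\subseteq G\setminus E$ let
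$$\Gamma=\Sigma_{EE}-\Sigma_{ES}\Sigma_{SS}^{-1}\Sigma_{SE},\qquad \rho(A,B\mid S)=\big\|\Gamma_{AA}^{-1/2}\,\Gamma_{AB}\,\Gamma_{BB}^{-1/2}\big\|,$$
where $\|\cdot\|$ is the Euclidean or operator norm. This is the largest partial canonical correlation. For single genes it is the absolute partial correlation. Our target is
$$M(A,B)=\max_{S\subseteq G\setminus E}\rho(A,B\mid S).$$

A small example shows the difficulty. Let $Z_1,\dots,Z_{2q},e_1,e_2$ be independent standard normal variables, and let $\sigma\in\{\pm1\}^{2q}$ sum to zero. The genes are the $Z_j$ together with
$$x=e_1+\frac1{\sqrt{2q}}\sum_j Z_j,\qquad y=e_2+\frac1{\sqrt{2q}}\sum_j\sigma_jZ_j .$$
The condition number is below 7, and $\operatorname{cov}(x,y\mid Z_S)=-(2q)^{-1}\sum_{j\in S}\sigma_j$. The set $S=\{j:\sigma_j=-1\}$ gives partial correlation $1/3$. However, the marginal and full partial correlations are zero, and those of order $k$ are at most $k/(2q)$. By Hoeffding's inequality, a uniformly random set of any given size has $\rho>t$ with probability at most $2e^{-qt^2}$. So averaging over random sets also misses the dependence.

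Now rotate the $Z_j$ so that $x$ and $y$ load on two different coordinates. Then $M(x,y)=0$. A bound that depends on the controls only through their linear span cannot distinguish the two models.

### 2.2. Review of the Cayley transform and Grothendieck rounding

Except where noted, we assume that
$$\text{all eigenvalues of }\Sigma\text{ lie in }[\kappa^{-1/2},\kappa^{1/2}].\tag{2.1}$$
Both $M$ and the distance defined below are unchanged when genes are rescaled. Thus (2.1) covers every matrix that has condition number at most $\kappa$ in some choice of units. The letters $C$ and $c$ denote positive absolute constants.

Write $D_z=\operatorname{diag}(z)$ and define
$$W=(\Sigma-I)(\Sigma+I)^{-1},\qquad T(z)=W(I-D_zW)^{-1}\quad(z\in\mathbb C^p,\ \|z\|_\infty\le1).$$
Then $\|W\|\le w:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $z^S$ equal $-1$ on $S$, $0$ on $E$ and $+1$ elsewhere. Lemma S1 shows that $\rho(A,B\mid S)$ is comparable to $\|T(z^S)_{AB}\|$, so choosing a conditioning set amounts to choosing signs. Eyre and Milton (1999) used this kind of transform to accelerate series expansions for composite materials.

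We use Grothendieck's inequality in the algorithmic form of Alon and Naor (2006).

**(G)** There are an absolute constant $c_0\in(0,1)$ and a deterministic polynomial-time algorithm that, given a real matrix $Y$, finds signs $s_j,t_l$ such that $\sum Y_{jl}s_jt_l\ge c_0\big|\sum Y_{jl}\langle u_j,v_l\rangle\big|$ for all real vectors $u_j,v_l$ of norm at most 1.

### 2.3. Constructing an edge weight matrix by diagonal scaling

**Definition 2.1.** Call $\lambda\in(0,\infty)^p$ *admissible* if $\Lambda\Sigma+\Sigma\Lambda\succeq0$, where $\Lambda=D_\lambda$. The *conditioning distance* is
$$d(A,B)=\sup_{\lambda\text{ admissible}}\ \frac12\log\frac{\min_{j\in A}\lambda_j}{\max_{j\in B}\lambda_j}\ \in[0,\infty].$$

Equivalently, $e^{-2d(A,B)}$ is the infimum of $\max_B\lambda_j$ over admissible $\lambda$ with $\lambda\ge1$ on $A$. This is a semidefinite program, and it has no tuning parameter.

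**Proposition 2.2.**

(a) *For every positive definite $\Sigma$, the function $d$ is symmetric, invariant under rescaling of the genes, and satisfies the triangle inequality on single genes. Moreover $M(x,y)\le\operatorname{sech}d(x,y)$.*

(b) *Under (2.1), $M(A,B)\le2\sqrt\kappa\,e^{-d(A,B)}$ for groups of any size.*

We propose $\operatorname{sech}d(x,y)$ as the weight of the edge between $x$ and $y$. It dominates every partial correlation of the pair.

The idea behind this upper bound is old. It is the diagonal scaling bound of robust control [Doyle (1982)], and it resembles the exponential weights of Combes and Thomas (1973). Our contribution is the converse. A converse is not automatic: for the structured singular value, diagonal scaling can be loose by an unbounded factor [Treil (2000)].

### 2.4. Finding a conditioning set

*Summary of procedure.* The inputs are $\Sigma$, $A$, $B$ and an integer $L$.

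*Step (i): Relaxation.* Over matrices $X\succeq0$ and probability vectors $\nu$ supported on $B$, solve
$$\max\ \sum_{j\in A}X_{jj}\quad\text{subject to}\quad X_{jj}\le(WXW)_{jj}+\nu_j\ \ (j\in G).\tag{2.2}$$

*Step (ii): Rounding to a chain.* Apply (G) at most $L$ times to obtain a large value of
$$a^\top WD_{h_1}WD_{h_2}\cdots D_{h_{m-1}}Wb.\tag{2.3}$$
Here $m\le L$, the $h_i$ are sign vectors, and $a,b$ are supported on $A,B$.

*Step (iii): Merging.* View each $W$ in (2.3) as $T(0)$. Repeatedly replace a product $T(z')D_hT(z'')$ by a single factor $T(z)$, found by a grid search on circles. Stop when one factor remains.

*Step (iv): Selection.* Move to a real $z$ by interpolation and set its coordinates in $E$ to zero. Push each other coordinate to the better of $\pm1$. Return $S=\{j:z_j=-1\}$.

Two remarks explain the construction.

1. The chain (2.3) treats each gene differently at different positions, whereas a conditioning set makes one decision per gene. Forcing the decisions to agree can create cancellation. For general forms of degree three, a Grothendieck-type theorem of this sort is known to fail [Briët and Palazuelos (2019)].
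2. Step (iii) succeeds because each partial derivative of $a^\top T(z)b$ is a *product* of two analytic functions. Bounded analytic functions cannot have a uniformly tiny product if each is large somewhere well inside the domain. Lemma S3 makes this quantitative, with no dependence on the number of genes.

## 3. Results

### 3.1. A converse that is free of the dimension

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Assume (2.1), and let $L$ be an integer with $L\ge\sqrt\kappa\,\{d(A,B)+\log(8\kappa)\}$. Then*
$$\exp(-C_0L\log L)\ \le\ M(A,B)\ \le\ 2\sqrt\kappa\,e^{-d(A,B)} .$$
*The procedure returns a set $S$ with $\rho(A,B\mid S)\ge\exp(-C_0L\log L)$, in time polynomial in $p$ and $L$.*

If $d(A,B)=\infty$, then $M(A,B)=0$ by Proposition 2.2. For $0<\varepsilon<1$, define
$$\delta(\kappa,\varepsilon)=\exp(-C_0L\log L)\quad\text{with}\quad L=\big\lceil3\sqrt\kappa\log(8\kappa/\varepsilon)\big\rceil.\tag{3.1}$$

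**Corollary 3.2.** *Assume (2.1). If some conditioning set gives $\rho(A,B\mid S)\ge\varepsilon$, then a set giving at least $\delta(\kappa,\varepsilon)$ can be found in time polynomial in $p$, $\kappa$ and $\log(1/\varepsilon)$.*

For fixed $\kappa$ and small $\varepsilon$, the guarantee is $\varepsilon^{O(\log\log(1/\varepsilon))}$. For $\varepsilon=1/2$ and large $\kappa$, it is $\exp\{-O(\sqrt\kappa\log^2\kappa)\}$.

### 3.2. Identifying modules

**Corollary 3.3.** *Assume (2.1) and $M(A,B)<\delta(\kappa,\varepsilon)$. Then $G$ has a partition into $G_A\supseteq A$ and $G_B\supseteq B$ such that*
$$M(A,G_B)\le\varepsilon\quad\text{and}\quad M(G_A,B)\le\varepsilon .$$

Each group is therefore nearly uncorrelated with the whole opposite side, given any subset of the other genes on its own side. The partition is obtained by thresholding an admissible $\lambda$. This is a stable version of the theorem of Geiger and Heckerman (1993), uniform in $p$.

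### 3.3. Effect of the condition number

**Theorem 3.4.** *There are absolute constants $c>0$ and $\kappa_0$ such that the following holds for each fixed $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. Given a rational covariance matrix of condition number at most $\kappa$ and two genes $x,y$, it is NP-hard to distinguish*
$$M(x,y)\ge\varepsilon\qquad\text{from}\qquad M(x,y)\le\varepsilon^{c\sqrt\kappa}.$$

Suppose some conditioning set gives partial correlation $1/2$, and P ≠ NP. The best value that a polynomial-time search can guarantee then lies between $\exp(-C\sqrt\kappa\log^2\kappa)$ and $\exp(-c\sqrt\kappa)$. In particular, the dependence on $\kappa$ cannot be dropped from Corollary 3.2.

### 3.4. Application to sampled data

Suppose we observe $n$ independent $N(0,\Sigma)$ vectors, with second-moment matrix $\hat\Sigma$. For $k\ge2$, let $M_k(A,B)$ be the largest $\rho(A',B'\mid S)$ over nonempty $A'\subseteq A$ and $B'\subseteq B$ and sets $S\subseteq G\setminus E$ with $|A'|+|B'|+|S|\le k$. This is a sparse canonical correlation with an unknown conditioning set. Note that $M_k\le M_p=M$.

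Put $g=\varepsilon^2/(8\sqrt\kappa)$. Let $\mathcal B$ be the set of $\lambda\in[0,1]^p$ with $\lambda\ge1-g$ on $A$ and $\lambda\le g$ on $B$. Define
$$\tau(\hat\Sigma)=\max\Big\{\min_{\lambda\in\mathcal B}\big[-\operatorname{tr}(\Lambda\hat\Sigma X)\big]:\ X\succeq0,\ \operatorname{tr}X\le1,\ \sum_{i,j}|X_{ij}|\le k\Big\}.$$
The inner minimum separates over coordinates, so this is again a semidefinite program. The $\ell_1$ constraint is taken from d'Aspremont et al. (2007).

**Theorem 3.5.** *Assume (2.1), let $0<\alpha<1/2$, and let $\kappa,\varepsilon,k$ be given.*

(a) *Suppose that*
$$n\ge C\kappa^2\varepsilon^{-4}\min\{k^2\log(p/\alpha),\ p+\log(1/\alpha)\}.$$
*The test that rejects when $\tau(\hat\Sigma)>g/2$ has both error probabilities at most $\alpha$ for*
$$H_0:\ M(A,B)<\delta(\kappa,\varepsilon)\qquad\text{against}\qquad H_1:\ M_k(A,B)\ge\varepsilon.$$

(b) *There is a constant $C'=C'(\kappa,\varepsilon)$ with the following property. If $M_k(x,y)\ge\varepsilon$ and $n\ge k^{C'}\log(p/\alpha)$, then with probability at least $1-\alpha$ one finds a set $\hat S$ with*
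$$|\hat S|\le k^{C'}\quad\text{and}\quad\rho(x,y\mid\hat S)\ge\tfrac12\,\delta(4\kappa,\varepsilon/4).$$
*For fixed $\kappa$ and $\varepsilon$, the running time is polynomial in $n$ and $p$, with an exponent independent of $k$.*

## 4. Discussion

For bounded condition number, the $2^{p-2}$ partial correlations of a pair are all small precisely when one diagonal scaling certifies it, in the quantitative sense of Theorem 3.1. This supplies an aggregate of the kind that Wang et al. (2015) sought. We have not analyzed their particular estimator.

The result also applies to the choice of controls in a regression. Let $\beta_S$ be the coefficient of $x$ when $y$ is regressed on $x$ and $S$. Then $\operatorname{cov}(x,y-\beta x\mid S)=(\beta_S-\beta)\operatorname{var}(x\mid S)$. Replacing $y$ by $y-\beta x$ multiplies the condition number by at most $(1+|\beta|)^4$. One can therefore either certify that every $\beta_S$ is close to $\beta$, or find controls that move it by an amount independent of $p$.

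The results have limits. The lower bound is numerically small when $\kappa$ is large, as Theorem 3.4 leads one to expect. A large $M$ indicates a shared module and need not indicate a direct regulatory link. Theorem 3.5 assumes independent experiments, and we have not evaluated the method on expression data. We also do not settle whether the factor $\log L$ in Theorem 3.1 is necessary.

## Supplementary information: proofs

### S1. Conditioning as a choice of signs

The matrix $T(z)$ is analytic in $z$ and satisfies $T(z)^\top=T(z)$. Transposes never involve conjugation. If $\|z\|_\infty\le1/2$, then $\|T(z)\|\le2$. Writing $T(z')=(I-WD_{z'})^{-1}W$ gives
$$T(z)-T(z')=T(z')(D_z-D_{z'})T(z).\tag{S.1}$$
Consequently
$$\partial_j\{a^\top T(z)b\}=(T(z)a)_j\,(T(z)b)_j.\tag{S.2}$$

For a real symmetric matrix $Y$ indexed by $E$, let $\tilde Y$ be its conjugate by $\operatorname{diag}(I_A,-I_B)$. Then $\|Y-\tilde Y\|=2\|Y_{AB}\|$.

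**Lemma S1.** *Let $F=T(z^S)_{EE}$. Then $F=(\Gamma-I)(\Gamma+I)^{-1}$ and*
$$\tfrac12\|F_{AB}\|\le\rho(A,B\mid S)\le2\sqrt\kappa\,\|F_{AB}\|.$$

*Proof.* Every $\beta_E$ extends to a vector $\beta$ supported on $E\cup S$ such that
$$(\Sigma\beta)_S=0,\qquad(\Sigma\beta)_E=\Gamma\beta_E.\tag{S.3}$$
Put $\xi=(\Sigma+I)\beta$, so that $W\xi=(\Sigma-I)\beta$. We have $\xi_j=-(W\xi)_j$ on $S$, and $\xi_j=(W\xi)_j$ outside $E\cup S$. Hence $(I-D_{z^S}W)\xi$ equals $\xi_E$ on $E$ and vanishes elsewhere. Applying $T(z^S)$ gives $(\Gamma-I)\beta_E=F(\Gamma+I)\beta_E$, which is the first claim.

Let $P=\Gamma^{1/2}\tilde\Gamma^{-1/2}$. Since $F=I-2(I+\Gamma)^{-1}$,
$$P-P^{-\top}=\Gamma^{-1/2}(\Gamma-\tilde\Gamma)\tilde\Gamma^{-1/2}=\tfrac12(\Gamma^{1/2}+\Gamma^{-1/2})(F-\tilde F)(\tilde\Gamma^{1/2}+\tilde\Gamma^{-1/2}).$$
Canonical coordinates show that the extreme eigenvalues of $\tilde\Gamma^{-1}\Gamma$ are $(1+\rho)/(1-\rho)$ and its reciprocal. These are the extreme squared singular values of $P$, so the left side has norm $2\rho/\sqrt{1-\rho^2}$. The Schur complement $\Gamma$ inherits (2.1). The two outer factors on the right therefore have eigenvalues in $[2,2\kappa^{1/4}]$, and
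$$2\|F_{AB}\|\le\frac{\rho}{\sqrt{1-\rho^2}}\le2\sqrt\kappa\,\|F_{AB}\|.$$
Together with $\|F\|\le1$, this proves the lemma. ∎

**Proof of Proposition 2.2.** Multiplying $\Lambda\Sigma+\Sigma\Lambda$ on both sides by $\Lambda^{-1}$ shows that $1/\lambda$ is admissible whenever $\lambda$ is. This gives symmetry. Invariance holds because diagonal matrices commute. The triangle inequality follows from $\lambda_x/\lambda_z=(\lambda_x/\lambda_y)(\lambda_y/\lambda_z)$.

For admissible $\lambda$ and $\beta$ as in (S.3), we have $0\le\beta^\top\Lambda\Sigma\beta=\beta_E^\top\Lambda_E\Gamma\beta_E$. Thus $\Lambda_E\Gamma+\Gamma\Lambda_E\succeq0$. When $E=\{x,y\}$, taking the determinant gives
$$\rho\le\frac{2\sqrt{\lambda_x\lambda_y}}{\lambda_x+\lambda_y}=\operatorname{sech}\Big(\frac12\log\frac{\lambda_x}{\lambda_y}\Big),$$
which proves (a). For (b), use
$$(\Gamma+I)(\Lambda_E-F\Lambda_EF)(\Gamma+I)=2(\Lambda_E\Gamma+\Gamma\Lambda_E).\tag{S.4}$$
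It follows that $\|\Lambda_E^{1/2}F\Lambda_E^{-1/2}\|\le1$, and so $\|F_{AB}\|^2\le\max_B\lambda_j/\min_A\lambda_j$. Now apply Lemma S1. ∎

### S2. From the semidefinite program to a chain

**Lemma S2.** *Under the assumptions of Theorem 3.1, one can find $1\le m\le L$, sign vectors $h_i$, and real vectors $a,b$ of norm at most 1 supported on $A,B$, such that (2.3) has modulus at least $e^{-C_1L}$. Here $C_1\ge1$ is an absolute constant.*

*Proof.* Put $\gamma=e^{-d(A,B)}$. The dual of (2.2) is
$$\inf\Big\{\max_{j\in B}\lambda_j:\ \lambda\ge0,\ \ \Lambda-W\Lambda W\succeq D_{\mathbf 1_A}\Big\}.$$
A large constant $\lambda$ is strictly feasible, because $\|W\|<1$. Hence the two values agree and (2.2) attains its maximum. A dual feasible $\lambda$ is at least 1 on $A$. By (S.4) with $\Sigma,W$ in place of $\Gamma,F$, the vector $\lambda+t\mathbf 1$ is admissible for every $t>0$. Letting $t\downarrow0$ gives $\max_B\lambda_j\ge\gamma^2$. So (2.2) has value at least $\gamma^2$.

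Write an optimal $X$ as the Gram matrix of vectors $\xi_j$. Put $r_j=\|\xi_j\|$ and $\omega_j=\sum_lW_{jl}\xi_l$. The constraints say that $r_j^2\le\|\omega_j\|^2+\nu_j$. Hence
$$r_j=\theta_j\big(\|\omega_j\|+\sqrt{\nu_j}\big)\quad\text{for some }\theta_j\in[0,1].$$
Let a hat denote normalization to unit length, with $\hat0=0$. Set $K_{jl}=\langle\theta_j\hat\omega_j,\hat\xi_l\rangle$ and $b_j=\theta_j\sqrt{\nu_j}$. With $\circ$ denoting the entrywise product,
$$r=(W\circ K)r+b.\tag{S.5}$$
Also $\|W\circ K\|\le w$, because
$$u^\top(W\circ K)v=\sum_{j,l}W_{jl}\langle u_j\theta_j\hat\omega_j,\,v_l\hat\xi_l\rangle\le w\|u\|\|v\|.$$

Let $a=r_A/\|r_A\|$, extended by zeros. Since $a^\top b=0$,
$$\gamma\le a^\top r=\sum_{m\ge1}a^\top(W\circ K)^mb.$$
We have $w\le e^{-2/\sqrt\kappa}$ and $(1-w)^{-1}\le\sqrt\kappa$. The terms with $m>L$ thus contribute at most $\sqrt\kappa\,e^{-2L/\sqrt\kappa}\le\gamma/2$. So some term with $m\le L$ is at least $\gamma/(2L)$.

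Replace the $m$ factors of this term one at a time. With the other factors fixed, the term has the form $\sum u_jW_{jl}v_lK_{jl}$. By (G), we may replace $W\circ K$ by $D_sWD_t$ for sign vectors $s,t$ and retain a fraction $c_0$ of the modulus. At the end, combine adjacent sign matrices and absorb the outermost ones into $a$ and $b$. The resulting chain has modulus at least $c_0^L\gamma/(2L)$, and $\gamma\ge e^{-L}$. ∎

### S3. Merging the chain

**Lemma S3.** *Let $u_1,\dots,u_p$ and $v_1,\dots,v_p$ be analytic near the disc $|\zeta|\le5$. Put*
$$H(\zeta,\zeta')=\sum_j|u_j(\zeta)v_j(\zeta')|,\qquad H_{=}=\max_{|\zeta|=5}H(\zeta,\zeta),\qquad H_\times=\max_{|\zeta|=|\zeta'|=5}H(\zeta,\zeta').$$
*Then $H(1,-1)^3\le H_{=}^2\,H_\times$.*

*Proof.* Let $\sigma$ be the uniform probability measure on $|\zeta|=5$. The Poisson kernels at $\pm1$ are $24/|\zeta\mp1|^2\ge2/3$. The corresponding harmonic measures are therefore $\frac23\sigma+\frac13\sigma_\pm$, for some probability measures $\sigma_\pm$. Subharmonicity of $\log|u_j|$ and $\log|v_j|$, followed by Jensen's inequality, gives
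$$|u_j(1)v_j(-1)|\le\Big(\int|u_jv_j|\,d\sigma\Big)^{2/3}\Big(\iint|u_j(\zeta)v_j(\zeta')|\,d\sigma_+(\zeta)\,d\sigma_-(\zeta')\Big)^{1/3}.$$
Sum over $j$ and apply Hölder's inequality. ∎

The lemma offers two options. Either the two arguments can be made equal at small cost, or moving them outward increases the value. The next proof uses gains of the second kind to pay for later merges.

**Proposition S4.** *Let $N\ge\max(m,2)$, $\|a\|,\|b\|\le1$ and $\|h_i\|_\infty\le1$. Suppose (2.3) has modulus at least $e^{-N}$. In time polynomial in $p$ and $N$, one can find $z\in\mathbb C^p$ with $\|z\|_\infty\le1/40$ and $|a^\top T(z)b|\ge N^{-CN}$.*

*Proof.* **Parameters.** For a small absolute constant $c_1$, set
$$r_0=c_1N^{-10},\qquad\Delta=5N\log(1/r_0),\qquad J=\lceil10\Delta\rceil,\qquad Q=2J^2.$$
Substituting $N=(c_1/r_0)^{1/10}$ shows that $c_1$ can be chosen so that, for all $N\ge2$,
$$r_0(2N)^6\Delta^3\le1/40,\qquad Q^3\le1/r_0.\tag{S.6}$$

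**Grid searches.** Let $f$ be analytic near $|\zeta|\le2$, with values of norm at most $e^N$ in a finite-dimensional normed space. Its Taylor polynomial of degree $J-1$ has error at most $2^{1-J}e^N$ on the unit circle. Each coefficient of that polynomial is an average of its values at the $J$th roots of unity, with unimodular weights. Therefore
$$\max_{|\zeta|=1}\|f\|\le J\max_{\zeta^J=1}\|f\|+4Je^N2^{-J}.$$
For a function of two variables, apply this twice. The factor becomes $J^2$, and the additive term is at most $8J^2e^N2^{-J}\le\frac12e^{-2\Delta}$. So a grid search on one or two circles attains a fraction $1/Q$ of the maximum, provided the maximum is at least $e^{-2\Delta}$.

**The invariant.** We maintain a chain with $q\le m$ factors and value
$$V=\big|a^\top T(z_1)D_{h_1}T(z_2)\cdots D_{h_{q-1}}T(z_q)b\big|,\qquad\|h_i\|_\infty\le1,\quad\|z_i\|_\infty\le1/2.$$
Every such chain has $V\le2^N$. Each factor carries a *height* $t\ge0$ and a *credit* $s\ge1$, and its argument has sup norm at most
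$$r(t,s)=r_0\,64^t s^3.$$
We also maintain
$$\log V-(\text{total credit})\ \ge\ -2N-2(m-q)\log(1/r_0).\tag{S.7}$$
Initially $q=m$, all $z_i=0$, all heights are 0 and all credits are 1.

Adjacent factors are merged along a balanced binary tree, so $2^t\le2N$ throughout. By (S.7) and $V\le2^N$, the total credit is at most $\Delta$. Hence (S.6) gives $r(t,s)\le1/40$ whenever the invariant holds.

**One merge.** Write the chain as $\mathbf a^\top T(z')D_hT(z'')\mathbf b$, where $\mathbf a$ and $\mathbf b$ collect the remaining factors. Pool the two credits into a single credit $s\ge2$. Let $t$ be the larger height, and put $r=r(t,s)$. The line
$$z(\zeta)=\tfrac12(z'+z'')+\tfrac\zeta2(z'-z'')$$
satisfies $\|z(\zeta)\|_\infty\le(1+|\zeta|)r$.

Apply Lemma S3 to $u(\zeta)=T(z(\zeta))\mathbf a$ and $v(\zeta)=T(z(\zeta))\mathbf b$. Since $V\le H(1,-1)$, we obtain $V^3\le H_{=}^2H_\times$. Each $H(\zeta,\zeta')$ is itself the value of a chain, obtained by choosing the entries of $h$ to be suitable complex phases. Search the grid for $H_\times$.

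*Case 1: the search finds a value of at least $e^sV$.* Adopt that chain and double the pooled credit. The new arguments have sup norm at most $6r\le\min\{r(t,2s),1/2\}$. The left side of (S.7) does not decrease. Attempt the merge again. Because credits never exceed $\Delta$, this case occurs at most $\log_2\Delta$ times per merge.

*Case 2: it does not.* Then $H_\times\le Qe^sV$, so $H_{=}\ge Q^{-1/2}e^{-s/2}V$. A second search finds $y=z(\zeta_0)$ with $|\zeta_0|=5$ and $H(\zeta_0,\zeta_0)\ge H_{=}/Q$. By (S.2), there is a vector of phases $\phi$ such that
$$\zeta\longmapsto\mathbf a^\top T(y+\zeta r\phi)\mathbf b$$
has derivative $rH(\zeta_0,\zeta_0)$ at zero. By Cauchy's estimate, its maximum modulus on $|\zeta|=1$ is at least this large. A third search therefore finds $z$ with $\|z\|_\infty\le7r$ and
$$|\mathbf a^\top T(z)\mathbf b|\ge r_0Q^{-5/2}e^{-s/2}V\ge r_0^2\,e^{-s/2}V.$$
Replace the two factors by $T(z)$, with height $t+1$ and credit $s/2\ge1$. The bound on the argument holds because $7r\le8r=r(t+1,s/2)$ and $7r\le1/2$. The left side of (S.7) falls by at most $2\log(1/r_0)$, and $q$ falls by one. So the invariant is preserved.

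**Validity of the searches.** The function $H$ is the $\ell_1$ norm of an analytic vector. Doubling the radii of the circles keeps all arguments within sup norm $11r<1/2$, so the bound $e^N$ holds on the doubled discs. By (S.7), $e^{-s/2}V\ge e^{-\Delta}$. Also $H_\times\ge V$, since $H_{=}\le H_\times$. Taken in order, each of the three maxima is thus at least $r_0^2e^{-\Delta}\ge e^{-2\Delta}$, as required.

When $q=1$, (S.7) gives $V\ge e^{-\Delta}\ge N^{-CN}$. ∎

### S4. Proofs of Theorem 3.1 and its corollaries

**Proof of Theorem 3.1.** The upper bound is Proposition 2.2(b). Apply Lemma S2, and then Proposition S4 with $N=\lceil C_1L\rceil$. We obtain $z\in\mathbb C^p$ with $\|z\|_\infty\le1/40$ and
$$|a^\top T(z)b|\ge\eta:=\exp(-CL\log L).$$

*A real point.* The function $f(\zeta)=a^\top T(\operatorname{Re}z+\zeta\operatorname{Im}z)\,b$ is bounded by 2 on $|\zeta|\le16$, and $|f(\mathrm i)|\ge\eta$. Choose an integer $\ell\ge1$ with $\eta/4\le4^{-\ell}\le\eta$. The Taylor polynomial of $f$ of degree $\ell$ has error at most $16^{-\ell}/4$ on the unit disc.

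Interpolate this polynomial at the nodes $t_j=-1+2j/\ell$, $0\le j\le\ell$. At the point $\mathrm i$, the moduli of the Lagrange basis polynomials sum to at most
$$2^{\ell/2}\Big(\frac\ell2\Big)^{\ell}\sum_{j=0}^\ell\frac1{j!\,(\ell-j)!}=\frac{2^{\ell/2}\ell^\ell}{\ell!}\le4^\ell.$$
Hence $\eta\le4^\ell\max_j|f(t_j)|+4^{-\ell}/2$. One of the nodes thus gives a real vector $y$ with $\|y\|_\infty\le1/20$ and $\|T(y)_{AB}\|\ge\eta^2/8$.

*Removing the coordinates in $E$.* Let $y^\circ$ be $y$ with those coordinates set to zero. Put $Y=T(y)_{EE}$, $F=T(y^\circ)_{EE}$ and $Z=\operatorname{diag}(y_E)$. By (S.1),
$$Y=(I-FZ)^{-1}F=F(I-ZF)^{-1}.$$
Since $Z$ is diagonal, the same identities relate $\tilde Y$ and $\tilde F$. Therefore
$$Y-\tilde Y=(I-FZ)^{-1}(F-\tilde F)(I-Z\tilde F)^{-1}.$$
As $\|F\|\|Z\|\le1/10$, it follows that $\|F_{AB}\|\ge\frac12\|Y_{AB}\|\ge\eta^2/16$. Replace $a,b$ by the leading singular vectors of $F_{AB}$, extended by zeros.

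*A vertex.* Let $v$ and $v+te_j$ lie in $[-1,1]^p$. The Sherman–Morrison formula gives
$$a^\top T(v+te_j)b=a^\top T(v)b+\frac{t\,(T(v)a)_j\,(T(v)b)_j}{1-t\,T(v)_{jj}}.$$
The denominator equals $\det(I-D_{v+te_j}W)/\det(I-D_vW)$, which is nonzero because $\|W\|<1$. So the expression is monotone in $t$, and its modulus is largest at an endpoint.

Starting from $y^\circ$, move the coordinates outside $E$ one at a time to the better endpoint. We reach a vector $z^S$ with $\|T(z^S)_{AB}\|\ge\eta^2/16$. Lemma S1 then gives $\rho(A,B\mid S)\ge\eta^2/32$.

*Running time.* The procedure uses (2.2), at most $L$ calls to (G), and polynomially many matrix operations. Polynomially many digits suffice. Indeed, violating the constraints of (2.2) by $\epsilon_0$ adds a vector of norm at most $\sqrt{p\epsilon_0}$ to (S.5). This changes the series for $a^\top r$ by at most $\sqrt{\kappa p\epsilon_0}$. The later steps invert only matrices whose inverses have norm at most $\sqrt\kappa$, and the values they retain are at least $\exp(-CL\log L)$. ∎

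**Proof of Corollaries 3.2 and 3.3.** Put $u=\log(8\kappa/\varepsilon)$. If $d(A,B)\le2u$, then Theorem 3.1 applies with the $L$ in (3.1). By Proposition 2.2(b), this is the case when $M(A,B)\ge\varepsilon$. This proves Corollary 3.2.

If instead $M(A,B)<\delta(\kappa,\varepsilon)$, then $d(A,B)>2u$. After multiplication by a scalar, some admissible $\lambda$ therefore satisfies
$$\lambda\ge e^{2u}\ \text{ on }A,\qquad\lambda\le e^{-2u}\ \text{ on }B.\tag{S.8}$$
Let $G_A=\{j:\lambda_j\ge1\}$ and $G_B=G\setminus G_A$. Then $d(A,G_B)\ge u$ and $d(G_A,B)\ge u$. Proposition 2.2(b) gives Corollary 3.3. ∎

### S5. Proof of Theorem 3.4

We use the following consequence of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are rational constants $0<\theta_0<\theta_1\le1$ for which it is NP-hard to distinguish graphs with $m$ edges whose maximum cut is at least $\theta_1m$ from those whose maximum cut is at most $\theta_0m$. We may delete isolated vertices. By taking disjoint copies, we may assume that $m$ exceeds any fixed constant.

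**Construction.** Let $\pi_j=\deg(j)/(2m)$. One *stage* has an input $x$ and an output $y$. It also has two internal variables $g_j,g_j'$ for each vertex, and two internal variables $h_e,h_e'$ for each edge $e=(j,l)$, oriented arbitrarily. Write $z_j=g_j-g_j'$ and $\nabla_e=(z_j-z_l)/2$. Define
$$\begin{aligned}
\mathcal R&=\sum_j\pi_j(x-g_j-g_j')^2+\frac1m\sum_e(\nabla_e-h_e-h_e')^2+\Big(y-\frac1{\theta_1m}\sum_e(h_e-h_e')\Big)^2,\\
\mathcal N&=\sum_j\pi_j(g_j^2+g_j'^2)+\frac1m\sum_e(h_e^2+h_e'^2).
\end{aligned}$$
Since $m^{-1}\sum_e\nabla_e^2\le\sum_j\pi_jz_j^2$, we have $\mathcal R\le C(x^2+y^2+\mathcal N)$.

Connect $q$ stages in series, so that stage $t$ has input $x_{t-1}$ and output $x_t$. Take the centered Gaussian law whose precision matrix has the quadratic form
$$\sum_{t=1}^q(\mathcal R_t+\mu\mathcal N_t)+\mu\sum_{t=0}^qx_t^2,\qquad0<\mu\le1.$$
Rescale the internal variables by powers of two so that their weights in $\mathcal N$ lie in $[1,4)$. The condition number is then at most $C_2/\mu$. Fix a rational $\mu\in[C_2/\kappa,2C_2/\kappa]$. The two genes of interest are $x_0$ and $x_q$. Rescaling does not affect partial correlations, so we compute in the original variables.

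If $S$ contains an intermediate $x_t$, then $\rho(x_0,x_q\mid S)=0$. Otherwise, let $\mathcal Q_t(x,y)$ be the minimum of $\mathcal R_t+\mu\mathcal N_t$ over the internal variables, with those in $S$ fixed at zero. Given $S$, the vector $(x_0,\dots,x_q)$ has precision form
$$\sum_{t=1}^q\mathcal Q_t(x_{t-1},x_t)+\mu\sum_{t=0}^qx_t^2.\tag{S.9}$$
It is a Markov chain. The regression coefficient of $x_q$ on $x_0$ is $\prod_tb_t$, where $b_t$ is the coefficient of $x_t$ on $x_{t-1}$.

**Graphs with only small cuts.** Fix any such $S$ and one stage. Write $\mathcal Q=Q_{11}x^2+2Q_{12}xy+Q_{22}y^2$, and note that $Q_{22}>0$. Set $x=1$ and minimize over $y$ and the free internal variables. The last square in $\mathcal R$ vanishes at the minimizer, so there
$$-\frac{Q_{12}}{Q_{22}}=\frac1{\theta_1m}\sum_e(h_e-h_e').$$

For fixed $\nabla_e$, the optimal $|h_e-h_e'|$ is $|\nabla_e|/(1+\mu)$ if exactly one of the two variables is free, and zero otherwise. In every case the minimized edge term is a nonnegative multiple of $\nabla_e^2$.

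If both variables of vertex $j$ are in $S$, then $z_j=0$. Otherwise the minimized vertex term is, up to an additive constant, a positive multiple of $(z_j-t_j)^2$. Here $t_j=\pm1/(1+\mu)$ if one variable is free, and $t_j=0$ if both are.

If some $|z_j|$ exceeded 1, clipping all the $z_j$ to $[-1,1]$ would strictly lower the objective. So the minimizer has $z$ in the unit cube. The convex function $\sum_e|\nabla_e|$ is largest at a vertex of the cube, where it counts the edges of a cut. Hence $|Q_{12}|/Q_{22}\le\theta_0/\theta_1$.

Integrating $x_{t+1},\dots,x_q$ out of (S.9) replaces the later terms by a nonnegative multiple of $x_t^2$. Thus $|b_t|\le|Q_{12}|/Q_{22}\le\theta_0/\theta_1$. The conditional variances of $x_0$ and $x_q$ differ by a factor of at most $\kappa$, so
$$M(x_0,x_q)\le\sqrt\kappa\,(\theta_0/\theta_1)^q.\tag{S.10}$$

**Graphs with a large cut.** Let the signs $s_j$ cut at least $\theta_1m$ edges. We can choose signs $\sigma_e$ such that
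$$b:=\frac1{\theta_1m}\sum_{e=(j,l)}\sigma_e\,\frac{s_j-s_l}2\quad\text{satisfies}\quad|b-1|\le\frac1{\theta_1m}\le\mu.$$
In every stage, put $g_j'$ in $S$ if $s_j=1$, and $g_j$ otherwise. Likewise put $h_e'$ in $S$ if $\sigma_e=1$, and $h_e$ otherwise. Then $z_j=s_j(g_j+g_j')$ and $h_e-h_e'=\sigma_e(h_e+h_e')$.

Use the residuals $g_j+g_j'-x$ and $h_e+h_e'-\nabla_e$ as free coordinates $v$. Let $\|v\|_*^2$ denote the first two sums in $\mathcal R$. Then
$$\mathcal R=\|v\|_*^2+\{y-bx-\varphi(v)\}^2,$$
where $\varphi$ is linear and $|\varphi(v)|\le C\|v\|_*$. The minimum over $v$ is $a_0(y-bx)^2$ for some $a_0\in[c,1]$. The minimizer has $\|v\|_*\le|y-bx|$, and hence $\mathcal N\le C(x^2+y^2)$. It follows that
$$0\le\mathcal Q(x,y)-a_0(y-bx)^2\le C\mu(x^2+y^2).$$
The coefficients of $\mathcal Q$ are therefore within $C\mu$ of those of $a_0(x-y)^2$.

For $\kappa_0$ large, $-Q_{12}$ is bounded below by a positive absolute constant. Divide (S.9) by it. We obtain a positive definite tridiagonal matrix whose off-diagonal entries are $-1$. Its diagonal entries are at most $1+\vartheta^2$ at the two ends and at most $2+\vartheta^2$ elsewhere, where $\vartheta=C_3\sqrt\mu$.

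Eliminate the variables starting from $x_q$. The pivots are positive and equal $1/b_t$. Each is at most $e^\vartheta$, by induction from
$$1+\vartheta^2\le2+\vartheta^2-e^{-\vartheta}\le e^\vartheta.$$
So the regression coefficient of $x_q$ on $x_0$ is at least $e^{-q\vartheta}$. The same argument applies in the reverse direction. The product of the two coefficients is $\rho^2$, so
$$M(x_0,x_q)\ge e^{-q\vartheta}.\tag{S.11}$$

Take $q=\lfloor\vartheta^{-1}\log(1/\varepsilon)\rfloor$. For $\kappa_0$ large, $q\ge c\sqrt\kappa\log(1/\varepsilon)$. The bound in (S.11) is then at least $\varepsilon$, and the bound in (S.10) is at most $\varepsilon^{c\sqrt\kappa}$ for a smaller absolute constant $c$. The covariance matrix is rational and is computed in polynomial time. ∎

### S6. Proof of Theorem 3.5

We use two standard Gaussian concentration bounds [Vershynin (2018), Sections 2.8 and 4.6]. Let $0<t\le1$. With probability at least $1-\alpha$, we have $\max_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|\le t\sqrt\kappa$ if $n\ge Ct^{-2}\log(p/\alpha)$. With the same probability, $\|\hat\Sigma-\Sigma\|\le t\sqrt\kappa$ if $n\ge Ct^{-2}\{p+\log(1/\alpha)\}$.

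**Part (a).** The constraints on $X$ and $\lambda$ imply
$$|\tau(\hat\Sigma)-\tau(\Sigma)|\le\min\Big\{k\max_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|,\ \|\hat\Sigma-\Sigma\|\Big\}.$$
This is less than $g/2$ with probability at least $1-\alpha$. It remains to show that $\tau(\Sigma)\le0$ under $H_0$ and $\tau(\Sigma)\ge g$ under $H_1$.

Under $H_0$, take $\lambda$ from (S.8) and put $\lambda'=\lambda/(1+\lambda)$. Since $e^{-2u}\le g$, we have $\lambda'\in\mathcal B$. This vector is admissible, because
$$(I+\Lambda)(\Lambda'\Sigma+\Sigma\Lambda')(I+\Lambda)=\Lambda\Sigma+\Sigma\Lambda+2\Lambda\Sigma\Lambda\succeq0.$$
Thus $\operatorname{tr}(\Lambda'\Sigma X)\ge0$ for all $X\succeq0$, and $\tau(\Sigma)\le0$.

Under $H_1$, let $\rho=\rho(A',B'\mid S)\ge\varepsilon$ attain $M_k$. Extend the two canonical vectors as in (S.3). We obtain $\beta_1$ supported on $A'\cup S$ and $\beta_2$ supported on $B'\cup S$, with
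$$(\Sigma\beta_i)_S=0,\qquad\beta_i^\top\Sigma\beta_i=1,\qquad\beta_1^\top\Sigma\beta_2=\rho.$$
Let $\xi=\frac\rho2\beta_1-\beta_2$. It has at most $k$ nonzero entries, and $\xi^\top\Sigma\xi=1-\frac34\rho^2\le1$. Hence $\|\xi\|^2\le\sqrt\kappa$ and $\|\Sigma\xi\|^2\le\sqrt\kappa$. In particular, $X=\xi\xi^\top/\sqrt\kappa$ is feasible.

The numbers $f_j=\xi_j(\Sigma\xi)_j$ vanish outside $A\cup B$. They satisfy
$$\sum_j|f_j|\le\sqrt\kappa,\qquad\sum_{j\in A}f_j=\frac\rho2\,\beta_1^\top\Sigma\xi=-\frac{\rho^2}4.$$
For every $\lambda\in\mathcal B$, it follows that
$$-\operatorname{tr}(\Lambda\Sigma X)=-\kappa^{-1/2}\sum_j\lambda_jf_j\ge\frac{\rho^2}{4\sqrt\kappa}-g\ge g.$$

**Part (b).** We first screen the genes, using the polynomial approximation argument of Demko, Moss and Smith (1984). Let $\mathcal I=[\frac12\kappa^{-1/2},2\kappa^{1/2}]$. A partial correlation is computed from the $\{x,y\}$ block of the inverse of a principal submatrix. On symmetric matrices with spectrum in $\mathcal I$, it is therefore Lipschitz in the operator norm, with a constant depending only on $\kappa$.

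Choose a small $c'=c'(\kappa,\varepsilon)$. Let $P$ be a polynomial that approximates $t\mapsto1/t$ within $c'$ on $\mathcal I$, and let $R=R(\kappa,\varepsilon)$ be its degree. Join distinct genes $i,j$ when $|\hat\Sigma_{ij}|>2c'/k$. Let $U$ be the set of genes within $R$ steps of $\{x,y\}$.

Work on the event $\max_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|\le k^{-C''}$, where $C''=C''(\kappa,\varepsilon)$ is large enough that $k^{-C''}\le c'/k$. Joined genes have $|\Sigma_{ij}|>c'/k$, and each row of $\Sigma$ has squared norm at most $\kappa$. Hence
$$|U|\le2(1+\kappa k^2/c'^2)^R.$$

Let $S^*$ attain $M_k(x,y)$, and put $V=S^*\cup\{x,y\}$. Form $\Sigma^\circ$ from $\Sigma$ by setting the off-diagonal entries of unjoined pairs to zero. On any subset of $V$, this changes the principal submatrix by at most $3c'$ in norm.

The $\{x,y\}$ block of $P(\Sigma^\circ_{VV})$ is a sum over walks of length at most $R$ from $x$ or $y$. These walks stay in $U$, so the block is unchanged when $V$ is replaced by $V\cap U$. The $\{x,y\}$ blocks of $\Sigma_{VV}^{-1}$ and $\Sigma_{V\cap U,V\cap U}^{-1}$ thus differ by $O_\kappa(c')$. For $c'$ small, we conclude that $\rho(x,y\mid S^*\cap U)\ge\varepsilon/2$.

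Finally, $\|\hat\Sigma_{UU}-\Sigma_{UU}\|\le|U|k^{-C''}$, which is below any prescribed constant once $C''$ is large. Choose $C''$ so that $\hat\Sigma_{UU}$ has spectrum in $\mathcal I$, and so that every sample partial correlation within $U$ has error at most $\min\{\varepsilon/4,\ \delta(4\kappa,\varepsilon/4)/2\}$. Corollary 3.2, applied to $\hat\Sigma_{UU}$ with parameters $4\kappa$ and $\varepsilon/4$, returns the required set $\hat S\subseteq U$. For $C'$ large, $|U|\le k^{C'}$ and the event has probability at least $1-\alpha$. ∎
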